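\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}^1}
\newcommand{\ba}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gm}{\mathfrak{m}}
\newcommand{\gL}{\mathfrak{L}}
\newcommand{\vep}{\varepsilon}
\newcommand{\HS}{{\rm HS}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\oP}{o_{\P}(1)}
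\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Regularization of Toeplitz matrices by noise]{A sharp criterion for the regularization of non-normal Toeplitz matrices by small i.i.d.\ noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_N(\ba)$ be the Toeplitz matrix of a piecewise continuous symbol whose range has zero area. Let $\Delta_N$ have i.i.d.\ entries $\xi_N$, whose law may depend on $N$, with $N^{-1}\|\Delta_N\|_{\HS}^2\to0$ in probability. We show that the eigenvalues of $T_N(\ba)+\Delta_N$ follow the distribution of the symbol, in probability and for every such symbol, if and only if $N^2\P(|\xi_N-\xi_N'|>t^N)\to\infty$ for every $t\in(0,1)$, where $\xi_N'$ is an independent copy of $\xi_N$. No density or smallest singular value bound is assumed, and the number of perturbed entries may tend to infinity arbitrarily slowly. For the same symbols we treat sub-exponentially vanishing noise with independent, non-identically distributed entries, under only a Hilbert--Schmidt bound and uniform anti-concentration. This confirms a prediction of Basak. We also find the limit under noise of either kind and of size $r^N$, for symbols holomorphic in the annulus $r<|\zeta|<1/r$.
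\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Regularization by noise}
The eigenvalues of a large Hermitian Toeplitz matrix are distributed like the values of its symbol. This often fails in the non-normal case. The symbol of the nilpotent Jordan block $J_N$ runs over the unit circle, while all its eigenvalues are zero. A small random perturbation restores the agreement, and one then says that the noise regularizes the matrix.

\'Sniady \cite{S02} proved a general result of this kind for Gaussian noise. Polynomially vanishing noise was considered in \cite{DH,FPZ,GWZ,W16}. Finitely banded Toeplitz matrices were treated in \cite{BPZ,BPZ2,SV}, slowly growing bands in \cite{OW}, symbols with sufficiently decaying Fourier coefficients in \cite{SV1}, and twisted Toeplitz matrices that are rough in the position variable in \cite{N26}. The work closest to ours is Basak's \cite{B25}, which allows every continuous symbol whose range has zero area. In these works the noise is either Gaussian or has the property that, after a deterministic shift, its smallest singular value is unlikely to be small (see also \cite{VZ}).

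\subsection*{How much noise is needed}
Such a property forces the noise to be present in every row. The next example suggests that much less is needed, and also shows the obstacle.

\begin{example}\label{ex:J}
Let $J_N$ have ones on its first super-diagonal and zeros elsewhere. Add $\vep\ne0$ at a position $(i,j)$ with $j<i<N$. The characteristic polynomial becomes $z^{N-\ell}(z^\ell-\vep)$, where $\ell=i-j+1$. So a single entry within $o(N)$ of the corner, with $|\vep|^{1/N}\to1$, regularizes $J_N$. A diverging number of uniformly chosen positions is likely to include one that close to the corner. However, if we also add $-\vep$ at $(i+1,j+1)$, the matrix is nilpotent again. When the noise has atoms, such cancellations have to be ruled out.
\end{example}

In this article we determine which microscopic perturbations with i.i.d.\ entries regularize all the matrices considered in the theorem of \cite{B25} on continuous symbols. The only requirement is that a diverging number of entries fluctuate by more than an exponentially small amount. Section \ref{sec:results} states this result and two companions, and Section \ref{sec:proofs} contains the proofs.

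\subsection{Notational conventions}
We write $x_N\ll y_N$ for $x_N/y_N\to0$, $x_N\lesssim y_N$ for $x_N=O(y_N)$, and $[N]:=\{1,\dots,N\}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. An event holds with high probability (w.h.p.) if its probability tends to one, and $X_N\le Y_N+\oP$ means that $X_N\le Y_N+\vep$ w.h.p.\ for every $\vep>0$.

The singular values of an $N\times N$ matrix $M$ are $s_1(M)\le\dots\le s_N(M)$. Its spectral and Hilbert--Schmidt norms are $\|M\|$ and $\|M\|_{\HS}$, and $M[I;J]$ is its submatrix with rows in $I$ and columns in $J$. The empirical measure of its eigenvalues is $L_M$. Weak convergence is denoted by $\Rightarrow$, and $\cL_\nu(z):=\int\log|z-w|\,d\nu(w)$ is the log-potential of $\nu$. The L\'evy concentration function is $\gL(X,\vep):=\sup_{w\in\C}\P(|X-w|\le\vep)$.

\section{Random perturbations that regularize Toeplitz matrices}\label{sec:results}

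For $\ba\in L^\infty(\bS)$ with Fourier coefficients $a_n$ let $T_N(\ba):=(a_{i-j})_{i,j\in[N]}$. Let $\mu_\ba$ be the push forward by $\ba$ of the uniform probability measure on $\bS$.

\begin{dfn}
A symbol $\ba$ is \emph{admissible} if it has one-sided limits at every point of $\bS$, is right continuous, and $\ba(\bS)$ has zero two-dimensional Lebesgue measure. We let $\Gamma_\ba$ be the closed curve obtained from $\ba(\bS)$ by filling in each jump with a segment. For $z\notin\Gamma_\ba$, its winding number around $z$ is denoted by $\wind(\ba,z)$.
\end{dfn}

There are at most countably many jumps, so $\Gamma_\ba$ also has zero area. We study
\[
M_N:=T_N(\ba)+\Delta_N,
\]
and impose, as needed, the following assumptions on the complex random matrix $\Delta_N$. Its entries need not be centered.

\begin{assumption}[Microscopic perturbation]\label{ass:small}
$N^{-1}\|\Delta_N\|_{\HS}^2\to0$ in probability.
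\end{assumption}

\begin{assumption}[Fluctuations at rate $r$]\label{ass:spread}
The entries of $\Delta_N$ are i.i.d.\ copies of $\xi_N$ and, with $\xi_N'$ an independent copy of $\xi_N$,
\[
N^2\,\P\big(|\xi_N-\xi_N'|>t^N\big)\to\infty\qquad\text{for every }t\in(0,r).
\]
\end{assumption}

\begin{assumption}[Hilbert--Schmidt bound and anti-concentration]\label{ass:dense}
$\Delta_N=\delta_NE_N$ with $0<\delta_N\ll N^{-1/2}$. The entries of $E_N$ are independent, $\E\|E_N\|_{\HS}^2\lesssim N^2$, and there is $c_0\in(0,1)$ with $\gL(E_N(i,j),c_0)\le1-c_0$ for all $N,i,j$.
\end{assumption}

Assumption \ref{ass:dense} implies Assumption \ref{ass:small}. The latter also holds in the setting of \cite{B25}. It cannot be relaxed to $\|\Delta_N\|_{\HS}^2\lesssim N$, because macroscopic noise changes the limit \cite{BCC}. Our main result is the following.

\begin{theorem}[Criterion for regularization]\label{thm:main}
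Let $\Delta_N$ have i.i.d.\ entries and satisfy Assumption \ref{ass:small}. The following are equivalent.
\begin{enumerate}
\item[(i)] Assumption \ref{ass:spread} holds with $r=1$.
\item[(ii)] $L_{M_N}\Rightarrow\mu_\ba$ in probability, for every admissible symbol $\ba$.
\item[(iii)] $L_{M_N}\Rightarrow\mu_\ba$ in probability, for the symbol $\ba(\zeta)=\zeta^2$.
\end{enumerate}
\end{theorem}

In \cite[Section 2.1]{B25} the convergence in (ii) is proved for continuous admissible symbols and $\Delta_N=\delta_NE_N$, with $\delta_N\ll N^{-1/2}$ and independent centered entries, in two situations. In the first, $\delta_N\ge N^{-L}$, and $E_N$ satisfies bounds on its Hilbert--Schmidt norm, its spectral norm, and the smallest singular value of its shifts. In the second, $\log(1/\delta_N)\ll N$, and the entries are real with unit variance and log-concave densities. For i.i.d.\ entries Theorem \ref{thm:main} replaces both sets of hypotheses by a condition that is also necessary. In particular it locates the threshold for sparse noise.

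\begin{corollary}[Sparse perturbation]\label{cor:sparse}
Let $X$ be a fixed random variable with $0<\E|X|^2<\infty$. Let each entry of $\Delta_N$, independently, be a copy of $\delta_NX$ with probability $\pi_N\le1/2$ and be zero otherwise. Assume $\delta_N>0$ and $N\pi_N\delta_N^2\to0$. Then (ii) of Theorem \ref{thm:main} holds if and only if
\[
N^2\pi_N\to\infty\qquad\text{and}\qquad\liminf_{N\to\infty}\delta_N^{1/N}\ge1.
\]
\end{corollary}

Indeed, Assumption \ref{ass:small} holds, and $\P(|\xi_N-\xi_N'|>t^N)$ lies between $\frac12\pi_N\P(\delta_N|X|>t^N)$ and $2\pi_N\wedge8\delta_N^2t^{-2N}\E|X|^2$. For instance, adding $e^{-N/\log N}$ to about $\log\log N$ random entries regularizes $T_N(\ba)$ for every admissible $\ba$. Sparse random perturbations of non-normal matrices were studied in \cite{SSZ} with a different aim, the control of eigenvalue gaps and eigenvector conditioning.

It is predicted in \cite[Section 2.1]{B25} that the Hilbert--Schmidt bound, together with some anti-concentration of the entries, should suffice for the theorem on continuous symbols. The next result confirms this. The entries need not have a common law, and they may be discrete.

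\begin{theorem}[Non-identically distributed entries]\label{thm:dense}
Let $\ba$ be admissible. Let Assumption \ref{ass:dense} hold with $\log(1/\delta_N)\ll N$. Then $L_{M_N}\Rightarrow\mu_\ba$ in probability.
\end{theorem}

Log-concave densities of unit variance are uniformly bounded, so this contains the second situation above. The only instances of the first situation not covered by our theorems have entries that are neither identically distributed nor uniformly anti-concentrated.

Our estimates also apply when the noise is exponentially small.

\begin{theorem}[Exponentially vanishing perturbation]\label{thm:exp}
Fix $r\in(0,1)$ and let $\ba$ be non-constant and holomorphic in $\{r<|\zeta|<1/r\}$. Assume that $\|\Delta_N\|\le t^N$ w.h.p.\ for every $t>r$. Assume further that either Assumption \ref{ass:spread} holds with this $r$, or Assumption \ref{ass:dense} holds with $\delta_N^{1/N}\to r$. Then $L_{M_N}$ converges weakly, in probability, to a probability measure whose log-potential equals, for a.e.\ $z$,
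\[
\cU_r(z):=\inf_{r<\varrho<1/r}\Phi_z(\varrho),\qquad\text{where}\quad
\Phi_z(\varrho):=\frac1{2\pi}\int_0^{2\pi}\log|\ba(\varrho e^{{\rm i}\theta})-z|\,d\theta.
\]
\end{theorem}

The corresponding result in \cite{B25} is for Laurent polynomials and requires $\gL(E_N(i,j),\vep)\lesssim\vep^\eta$ for some $\eta>0$, which excludes Bernoulli noise and sparse noise. There the limit is written in terms of the roots of $\ba-z$.

\subsection*{Open problems}
Our arguments give no rate of convergence. They use that, for a.e.\ $z$, only boundedly many singular values of $T_N(\ba)-z$ tend to zero, and so they do not cover symbols whose range has positive area. Condition (i) of Theorem \ref{thm:main} is necessary for the class of admissible symbols, but not for each member of it (consider a real symbol and $\Delta_N=0$). It would be of interest to find the exact condition for a given symbol.

\section{Proofs of the limiting laws}\label{sec:proofs}

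Write $u_N(z):=\cL_{L_{M_N}}(z)=N^{-1}\log|\det(M_N-z)|$. The upper bound on $u_N$ is easy, and so is finding a minor of $M_N-z$ of bounded codimension that has the right size. The task is to pass from this minor to the determinant. For Theorem \ref{thm:main} we do it with two facts. First, if the determinant is much smaller than some minor, then a positive fraction of the minors of some codimension are large. Resampling a bounded number of random entries is then likely to increase the determinant exponentially. Second, resampling an entry is unlikely to decrease the determinant. Since resampling almost preserves the law of $M_N$, these facts are compatible only if the determinant was already large.

Assumption \ref{ass:small} holds in all three theorems. We fix $H:=\|\ba\|_\infty^2+1$, so that $\|M_N\|_{\HS}^2\le HN$ w.h.p.

\subsection{Reduction to a lower bound on discs}
We use two classical facts. For $\bb\in L^\infty(\bS)$ one has $\|T_N(\bb)\|\le\|\bb\|_\infty$, and the empirical measure of the singular values of $T_N(\bb)$ converges weakly to $\mu_{|\bb|}$ (the Avram--Parter theorem \cite[Theorem 5.17]{BS99}). If $\bb$ is piecewise continuous, $0\notin\Gamma_\bb$ and $\wind(\bb,0)=0$, then $\liminf_Ns_1(T_N(\bb))>0$ (see \cite{GF} and \cite[Chapters 1 and 2]{BS99}). We also use the Hoffman--Wielandt inequality $\sum_j(s_j(M)-s_j(M'))^2\le\|M-M'\|_{\HS}^2$.

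\begin{lemma}\label{lem:toep}
Let $\ba$ be admissible, $z\notin\Gamma_\ba$, $d:=\wind(\ba,z)$, and let Assumption \ref{ass:small} hold. There is $c_z\in(0,1)$, not depending on the noise, such that $s_{|d|+1}(T_N(\ba)-z)\ge2c_z$ for all large $N$, and
\begin{equation}\label{eq:trunc}
\frac1N\sum_{j=1}^N\log\big(s_j(M_N-z)\vee c_z\big)\to\cL_{\mu_\ba}(z)\qquad\text{in probability}.
\end{equation}
In particular, $u_N(z)\le\cL_{\mu_\ba}(z)+\oP$.
\end{lemma}

\begin{proof}
The symbol $\bb(\zeta):=\zeta^{-d}(\ba(\zeta)-z)$ has winding number zero around $0$, and $T_{N-|d|}(\bb)$ is a submatrix of $T_N(\ba)-z$. By interlacing, $s_{|d|+1}(T_N(\ba)-z)\ge s_1(T_{N-|d|}(\bb))$, which gives the first claim. We may take $c_z\le\dist(z,\Gamma_\ba)$. Then \eqref{eq:trunc} for $\Delta_N=0$ is the Avram--Parter theorem. The general case follows from the Hoffman--Wielandt inequality, since $x\mapsto\log(x\vee c_z)$ is Lipschitz.
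\end{proof}

Let $\cP_H$ be the weakly compact set of probability measures on $\C$ with second moment at most $H$. By Weyl's inequality $L_{M_N}\in\cP_H$ w.h.p. The functions $\frac12\int\log(|z-w|^2+\vep)\,d\nu(w)$ are continuous in $(\nu,z)\in\cP_H\times\C$. As $\vep\downarrow0$ they decrease to $\cL_\nu(z)$, and they converge in $L^1_{\rm loc}$ uniformly in $\nu$. Consequently $\nu\mapsto\cL_\nu$ is continuous from $\cP_H$ to $L^1_{\rm loc}$, and $\nu\mapsto\max_D\cL_\nu$ is upper semicontinuous for every closed disc $D$. By Jensen's inequality, the functions $\cL_\nu$, $\nu\in\cP_H$, are also bounded in $L^2(D)$.

\begin{lemma}\label{lem:pot}
Let $\cU$ be a measurable, a.e.\ finite function on $\C$. Suppose that for a.e.\ $z$ and every closed disc $D$ centered at $z$,
\[
u_N(z)\le\cU(z)+\oP\qquad\text{and}\qquad\max_Du_N\ge\cU(z)-\oP.
\]
Then $L_{M_N}\Rightarrow\mu$ in probability, where $\mu\in\cP_H$ and $\cL_\mu=\cU$ a.e.
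\end{lemma}

\begin{proof}
Changing $M_N$ on an event of vanishing probability, assume $L_{M_N}\in\cP_H$. Let $\nu$ be a subsequential limit in law of $L_{M_N}$. For any disc $D'$, the functional $\nu\mapsto\int_{D'}(\cL_\nu-\cU)_+\wedge1$ is bounded and continuous, and its expectation at $L_{M_N}$ tends to zero. So almost surely $\cL_\nu\le\cU$ a.e.

The set $\{\nu:\max_D\cL_\nu\ge\cU(z)-\vep\}$ is closed, so it contains $\nu$ almost surely by the portmanteau theorem. Let $\vep\downarrow0$ and shrink $D$ to $z$. Since $\cL_\nu$ is upper semicontinuous, $\cL_\nu(z)\ge\cU(z)$ almost surely. By Fubini's theorem, almost surely $\cL_\nu=\cU$ a.e. This determines $\nu$.
\end{proof}

\subsection{Spreading of minors}\label{sec:minors}
This subsection is deterministic. Fix a closed disc $D$ with center $z_0$ and radius $\rho\le1$, and put $\|f\|_D:=\max_D|f|$. For an $N\times N$ matrix $M$ and $I,J\subset[N]$ of equal size define
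\[
f_{I,J}(z):=\det\big((M-z)[I^c;J^c]\big),\qquad
\gm_k=\gm_k(M,D):=\max_{|I|=|J|=k}\|f_{I,J}\|_D.
\]
Thus $N^{-1}\log\gm_0(M_N,D)=\max_Du_N$. The next lemma rests on the observation that an approximate null vector of $M-z$ which exists for all $z\in D$ cannot be carried by few coordinates.

\begin{lemma}\label{lem:spread}
There is $C=C(H,D)$ with the following property. Let $\|M\|_{\HS}^2\le HN$, $s\in[N]$, and
\begin{equation}\label{eq:lambda}
\lambda:=\exp\big(Cs\log(eN/s)\big).
\end{equation}
Suppose $|I|=|J|=k\ge1$ and $\|f_{I,J}\|_D>\lambda\gm_{k-1}$. Let $j\in J$ and $J':=J\setminus\{j\}$. Then at least $s$ indices $l\notin J'$ satisfy $\|f_{I,J'\cup\{l\}}\|_D\ge\lambda^{-1}\|f_{I,J}\|_D$. The same holds with rows and columns interchanged.
\end{lemma}

\begin{proof}
Define a vector $v$ of polynomials by $v_l:=0$ for $l\in J'$ and $v_l:=\pm f_{I,J'\cup\{l\}}$ for $l\notin J'$, with signs alternating along $[N]\setminus J'$. Expansion of a determinant along a row gives
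\begin{equation}\label{eq:null}
((M-z)v)_i=0\quad(i\notin I),\qquad((M-z)v)_i=\pm f_{I\setminus\{i\},J'}\quad(i\in I).
\end{equation}
Let $S:=\{l:\|v_l\|_D\ge\lambda^{-1}\|v_j\|_D\}$. Then $j\in S\subset[N]\setminus J'$. Suppose that $n:=|S|<s$, and put $w:=(M[S;S]-z)v_S$. For $i\in S$ we have $w_i=((M-z)v)_i-\sum_{l\notin S}M(i,l)v_l$. By \eqref{eq:null} and the hypothesis,
\[
\|w_i\|_D\le(1+N\sqrt H)\lambda^{-1}\|v_j\|_D.
\]
Let $p(z):=\det(M[S;S]-z)$. By Cramer's rule, $pv_j$ is the determinant of $M[S;S]-z$ with column $j$ replaced by $w$. On $D$ we have $\|M-z\|_{\HS}^2\le C_1N$ with $C_1=C_1(H,D)$. Hadamard's inequality and the inequality of arithmetic and geometric means yield
\begin{equation}\label{eq:hadamard}
\|pv_j\|_D\le\sqrt n\,(1+N\sqrt H)(1+C_1N/n)^{n/2}\lambda^{-1}\|v_j\|_D.
\end{equation}

We now divide by $p$. If $\alpha_1,\dots,\alpha_n$ are its roots, then $|p(z)|\ge\prod_i\big|t-|\alpha_i-z_0|\big|$ on the circle $|z-z_0|=t$. By Chebyshev's theorem, a monic polynomial of degree $n$ has modulus at least $(\ell/4)^n$ somewhere on any interval of length $\ell$. So there is $t\in[\rho,\rho(1+n/N)]$ with $|p|\ge(\rho n/4N)^n$ on the circle of radius $t$. Since $\deg(pv_j)\le2N$, on this circle $|pv_j|\le(t/\rho)^{2N}\|pv_j\|_D\le e^{2n}\|pv_j\|_D$. The maximum principle and \eqref{eq:hadamard} give
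\[
\|v_j\|_D\le\Big(\frac{4e^2N}{\rho n}\Big)^n\|pv_j\|_D\le\exp\big(C_2n\log(eN/n)\big)\lambda^{-1}\|v_j\|_D,
\]
where $C_2=C_2(H,D)$. Here we used that $n\log(eN/n)$ is strictly increasing on $[1,N]$, and thus at least $\log(eN)$. As $n<s$ and $\|v_j\|_D>0$, the choice $C=C_2$ gives a contradiction. For rows, transpose $M$.
\end{proof}

\begin{corollary}\label{cor:many}
Let $M,s,\lambda$ be as in Lemma \ref{lem:spread}, $k\ge1$, and $\gm_k>\lambda^{2k}\gm_{k-1}$. Call a pair $(I,J)$ of $k$-element sets \emph{large} if $\|f_{I,J}\|_D\ge\lambda^{-2k}\gm_k$.
\begin{enumerate}
\item[(i)] For at least $s^{2k}$ sequences $(i_1,\dots,i_k,j_1,\dots,j_k)\in[N]^{2k}$, the pair $(\{i_1,\dots,i_k\},\{j_1,\dots,j_k\})$ is large.
\item[(ii)] For at least $s^k/k!$ sets $I$ there is a set $J'$ of size $k-1$ such that $(I,J'\cup\{l\})$ is large for at least $s$ indices $l\notin J'$.
\end{enumerate}
\end{corollary}

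\begin{proof}
Start from a sequence attaining $\gm_k$ and replace its $2k$ terms one after another, using Lemma \ref{lem:spread}. Each step offers at least $s$ choices and loses a factor at most $\lambda$. Before each step the norm is at least $\lambda^{1-2k}\gm_k>\lambda\gm_{k-1}$, so the lemma applies. This proves (i). Stopping after $k+1$ steps proves (ii).
\end{proof}

\subsection{Resampling and the proof of Theorem \ref{thm:main}}\label{sec:iid}
Our goal is the following comparison, in which $2D$ is the disc concentric with $D$ of twice the radius.

\begin{proposition}\label{prop:iid}
Let $\ba$ be admissible, and let Assumptions \ref{ass:small} and \ref{ass:spread} hold with $r\in(0,1]$. For every fixed $k\ge0$ and every closed disc $D$ of radius at most one,
\[
\max_{2D}u_N\ge\frac1N\log\gm_k(M_N,D)+k\log r-\oP.
\]
\end{proposition}

We work under these hypotheses until the proposition is proved. Assumption \ref{ass:small} gives $(\E e^{-|\xi_N|^2/N})^{N^2}\to1$, and hence $N^2\E[(|\xi_N|^2/N)\wedge1]\to0$. Replacing $\xi_N$ by $\xi_N{\bf 1}(|\xi_N|^2\le N)$ therefore leaves $\Delta_N$ unchanged w.h.p.\ and preserves Assumption \ref{ass:spread}. So we may assume that
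\begin{equation}\label{eq:var}
N\,\E|\xi_N|^2\to0.
\end{equation}

We first correct $M_N-z$ by a matrix of bounded rank. The second moment computation below is the determinant expansion used in \cite{BPZ2,BZ,BCG}.

\begin{lemma}\label{lem:second}
Let $z\notin\Gamma_\ba$ and $d:=\wind(\ba,z)$. For all large $N$ there is a deterministic matrix $F_N$ of rank at most $|d|+1$ and norm at most $N$ such that
\[
\frac1N\log|\det(M_N-z+F_N)|\to\cL_{\mu_\ba}(z)\qquad\text{in probability},
\]
and $N^{-1}\|(M_N-z+F_N)^{-1}\|_{\HS}^2$, which is finite w.h.p., is bounded in probability.
\end{lemma}

\begin{proof}
Obtain $B$ from the singular value decomposition of $T_N(\ba)-z$ by replacing each $s_j$ with $s_j\vee c_z$. Set $F_N:=B-(T_N(\ba)-z)-\E\Delta_N$. The bounds on its rank and norm follow from Lemma \ref{lem:toep} and \eqref{eq:var}. We have $M_N-z+F_N=B+\Delta^\circ$, where $\Delta^\circ$ has centered i.i.d.\ entries of variance $v\ll1/N$. Moreover $N^{-1}\log|\det B|\to\cL_{\mu_\ba}(z)$, by \eqref{eq:trunc} with zero noise.

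For any two $N\times N$ matrices,
\begin{equation}\label{eq:expand}
\det(B+B')=\sum_{|I|=|J|}\pm\det B[I^c;J^c]\,\det B'[I;J].
\end{equation}
Distinct minors of $\Delta^\circ$ are orthogonal in $L^2(\P)$, and one of order $m$ has second moment $m!\,v^m$. By Jacobi's identity and the Cauchy--Binet formula, $\sum_{|I|=|J|=m}|\det B[I^c;J^c]|^2/|\det B|^2$ is the $m$-th elementary symmetric function of the numbers $s_j(B)^{-2}$. It is therefore at most $(N/c_z^2)^m/m!$. With $x:=Nv/c_z^2\to0$, applying \eqref{eq:expand} to the determinant and to each cofactor gives
\[
\E\Big|\frac{\det(B+\Delta^\circ)}{\det B}-1\Big|^2\le\sum_{m\ge1}x^m,\qquad
\frac{\E\|{\rm adj}(B+\Delta^\circ)\|_{\HS}^2}{|\det B|^2}\le\frac N{c_z^2}\sum_{m\ge0}(m+1)x^m.
\]
For the second bound, note that each minor of $B$ of codimension $m+1$ appears in $(m+1)^2$ cofactors. Both claims follow.
\end{proof}

\subsubsection{Moves}
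By Assumption \ref{ass:spread} and a diagonal argument, there are $t_N\uparrow r$ and $p_N\to0$ with $N^2p_N\to\infty$ and $\P(|\xi_N-\xi_N'|>t_N^N)\ge p_N$. Set
\[
h_N:=\max\{t:\P(|\xi_N-\xi_N'|\ge t)\ge p_N\}\ge t_N^N.
\]

\begin{dfn}
A \emph{move} is a quadruple $(i,j,y,y')$ in which $i$, $j$ and $(y,y')$ are independent, $i$ and $j$ are uniform on $[N]$, and $(y,y')$ has the law of $(\xi_N,\xi_N')$ conditioned on $|\xi_N-\xi_N'|\ge h_N$. Its \emph{size} is $\sigma:=|y-y'|$. Applying the move replaces the $(i,j)$ entry of the noise by whichever of $y,y'$ is farther from it (by $y$ in case of a tie). The resulting change $x$ of that entry is the \emph{increment}.
\end{dfn}

Let $(i_l,j_l,y_l,y_l')$, $l\ge1$, be independent moves, independent of $M_N$, with sizes $\sigma_l$. For a finite set $A$ of indices, let $M^A$ be obtained from $M_N$ by applying the moves in $A$ in increasing order. Put $u^A(z):=N^{-1}\log|\det(M^A-z)|$.

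\begin{lemma}\label{lem:move}
For a move applied to $M_N$ we have $|x|\ge\sigma/2\ge t_N^N/2$ always, $|x|\le3\sigma$ w.h.p., and $\E\sigma^2\ll N$. For fixed $A$, the law of $M^A$ is absolutely continuous with respect to that of $M_N$, and their total variation distance tends to zero.
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. By maximality of $h_N$ we have $\P(|\xi_N-\xi_N'|>h_N)\le p_N$. So there is $w\in\C$ with $\P(|\xi_N-w|>h_N)\le p_N$. The probability that both $y$ and $y'$ are farther than $h_N$ from $w$ is at most $p_N^2/p_N$. Hence $|x|\le\sigma+2h_N\le3\sigma$ with probability at least $1-2p_N$. Next, $\E\sigma^2\le2\E|\xi_N|^2/p_N\ll N$ by \eqref{eq:var}.

Given its position, the new entry is independent of the other entries, and it has a density $g\le2/p_N$ with respect to the law of $\xi_N$. After one move the noise therefore has density $N^{-2}\sum_{i,j}g(\Delta_N(i,j))$ with respect to its original law. This density has mean one and variance at most $2/(N^2p_N)\to0$. The case of several moves follows by induction, since a Markov kernel preserves absolute continuity and does not increase total variation distance.
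\end{proof}

\subsubsection{A move rarely decreases the determinant}
Call $z$ \emph{regular} if $z\notin\Gamma_\ba$ and $\P(\det(M_N-z)=0)=0$ for all $N$. By Fubini's theorem a.e.\ $z$ is regular. For such $z$ the inverses $R^A:=(M^A-z)^{-1}$ exist almost surely. A move applied to $M_N$ multiplies $\det(M_N-z)$ by $1+xR^\emptyset(j,i)$. If this factor has modulus less than $1/2$, and $\sigma/2\le|x|\le3\sigma$, then $\sigma|R^\emptyset(j,i)|\in[1/6,3]$. Thus the following lemma, which is the heart of the proof, excludes the cancellation seen in Example \ref{ex:J}.

\begin{lemma}\label{lem:nodrop}
For every regular $z$, we have $\eta_N:=\P\big(\sigma_1|R^\emptyset(j_1,i_1)|\in[1/6,3]\big)\to0$.
\end{lemma}

We need a weak form of Kane's bound on the average sensitivity of polynomial threshold functions. Any bound $o(n)2^n$ would serve.

\begin{proposition}[{\cite[Theorem 2]{K14}}]\label{prop:kane}
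A real polynomial of degree at most $m$ takes strictly opposite signs at the endpoints of at most $C_mn^{3/4}2^n$ edges of the cube $\{0,1\}^n$, where $C_m$ depends only on $m$.
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:nodrop}]
Let $k:=|\wind(\ba,z)|+1$. Write the matrix of Lemma \ref{lem:second} as $F_N=XY$, with $X$ of size $N\times k$ and $Y$ of size $k\times N$. Fix an integer $q$ and consider the first $q+k$ moves. We apply only sets $A\subset[q]$ of them. The moves indexed by $\cO:=\{q+1,\dots,q+k\}$ serve to observe entries of the inverse.

Let $\mathsf P$ be the $N\times(q+k)$ matrix with columns $\sigma_\beta e_{i_\beta}$, and $\mathsf Q$ the $(q+k)\times N$ matrix with rows $e_{j_\alpha}^t$. With $\wt R^A:=(M^A-z+F_N)^{-1}$, when it exists, define
\[
W^A:=\mathsf QR^A\mathsf P,\qquad K^A:=\mathsf Q\wt R^A\mathsf P,\qquad U^A:=\mathsf Q\wt R^AX,\qquad V^A:=Y\wt R^A\mathsf P.
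\]
We write $U^A_\alpha$ for the rows of $U^A$ and $V^A_\beta$ for the columns of $V^A$. These are vectors in $\C^k$. Two applications of the resolvent identity give
\begin{equation}\label{eq:lowrank}
W^A-K^A=U^A(\Id_k+YR^AX)V^A.
\end{equation}

Let $x_l$ be the increment of move $l$ applied to $M_N$, and $g_l:=x_l/\sigma_l$. If the first $q$ moves have distinct positions, then $M^A=M_N+\mathsf PG^A\mathsf Q$, where $G^A$ is diagonal with entries $g_l{\bf 1}(l\in A)$. For $\theta\in(0,1)$ let $\Omega_N$ be the event that
\begin{itemize}
\item the first $q$ positions are distinct, and $1/2\le|g_l|\le3$ for $l\in[q]$;
\item for all $A\subset[q]$, $\wt R^A$ exists and the entries of $K^A$ have modulus at most $\theta$.
\end{itemize}
Each pair $(j_\alpha,i_\beta)$ is uniform on $[N]^2$ and independent of $M_N$. So $\sqrt N\,\wt R^\emptyset(j_\alpha,i_\beta)$ is bounded in probability by Lemma \ref{lem:second}, and $K^\emptyset\to0$ in probability by Lemma \ref{lem:move}. By the Woodbury formula, w.h.p.\ every $\wt R^A$ exists and $K^A=K^\emptyset(\Id+G^AK^\emptyset)^{-1}$. Hence $\P(\Omega_N)\to1$ for each $\theta$. We shall take $\theta$ small in terms of $k$ and $q$ only.

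For $l\in[q]$ let $\gamma^A(l)\in[0,\infty]$ be the least $\gamma$ such that $U^A_l$ is a linear combination of $\{U^A_\alpha\}_{\alpha\in\cO}$, and $V^A_l$ is a linear combination of $\{V^A_\beta\}_{\beta\in\cO}$, both with coefficients of modulus at most $\gamma$. For $l\in[q]\setminus A$, call $(A,l)$ \emph{critical} if $\wt R^A$ exists, $\gamma^A(l)\le1$, and
\begin{equation}\label{eq:block}
|W^A(\alpha,\beta)|\in[1/6,3]\qquad\text{for all }\alpha,\beta\in\cO\cup\{l\}.
\end{equation}
We count critical pairs in two ways. In Steps I and II we work on $\Omega_N$.

\vskip5pt\noindent
{\bf Step I (Partition of the cube):}
Let $A'=A\triangle\{l\}$. The resolvent identity gives
\[
U^{A'}_\alpha=U^A_\alpha+\vep_\alpha U^A_l,\qquad V^{A'}_\beta=V^A_\beta+\vep_\beta'V^A_l,
\]
where $\vep_\alpha=\pm g_lK^{A'}(\alpha,l)$ and $\vep_\beta'=\pm g_lK^{A'}(l,\beta)$ have modulus at most $3\theta$. Let $U^A_\cO$ be the $k\times k$ matrix formed by the rows in $\cO$, and $\vep_\cO$ the corresponding column vector. If $U^A_l=cU^A_\cO$ and $U^A_{l'}=c'U^A_\cO$ for row vectors $c,c'$ with entries bounded by $3$, then for small $\theta$
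\[
U^{A'}_{l'}=(c'+\vep_{l'}c)(\Id_k+\vep_\cO c)^{-1}U^{A'}_\cO.
\]
The same computation applies to $V$. Thus, for a constant $C(k)$,
\begin{equation}\label{eq:gauge}
\gamma^A(l)\vee\gamma^A(l')\le3\quad\Longrightarrow\quad\gamma^{A'}(l')\le\gamma^A(l')+C(k)\theta.
\end{equation}
For small $\theta$ there is $\gamma_*\in[2,3]$ at distance more than $C(k)\theta$ from all $q2^q$ numbers $\gamma^A(l)$. Put $\cC(A):=\{l\in[q]:\gamma^A(l)<\gamma_*\}$. If $l\in\cC(A)$, then \eqref{eq:gauge} shows $\cC(A)\subset\cC(A')$. In particular $l\in\cC(A')$, and so $\cC(A')=\cC(A)$ by symmetry. Therefore the subcubes $\{A'':A''\triangle A\subset\cC(A)\}$ partition the cube of subsets of $[q]$, and $\cC(\cdot)$ is constant on each of them.

\vskip5pt\noindent
{\bf Step II (Upper bound):}
Fix one of these subcubes $Q$, with set of free coordinates $\cC$. Call $A\in Q$ \emph{tame} if $|W^A(\alpha,\beta)|\le3$ for $\alpha,\beta\in\cO$. If $(A,l)$ is critical and $A\in Q$, then $A$ is tame and $l\in\cC$. So we may assume that $Q$ contains a tame set $A_0$. By \eqref{eq:lowrank} and the definition of $\cC$, the restriction of $W^{A_0}-K^{A_0}$ to $(\cC\cup\cO)^2$ has rank at most $k$ and entries bounded by $36k^2$. Hence the principal minors of $W^{A_0}$ indexed by subsets of $\cC\cup\cO$ are $O(1)$, and those of order greater than $k$ are $O(\theta)$. In this step the implicit constants depend only on $k$ and $q$.

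Fix $o\in\cO$, and for $A\in Q$ define
\[
\phi(A):=\frac{\det(M^A-z)}{\det(M^{A_0}-z)},\qquad\psi(A):=W^A(o,o)\phi(A).
\]
For $\tau\in\C$, computing $\det(M^A-z+\tau\mathsf Pe_oe_o^t\mathsf Q)$ in two ways gives
\[
\phi(A)+\tau\psi(A)=\det\big(\Id+(G^A-G^{A_0}+\tau e_oe_o^t)W^{A_0}\big).
\]
Expand the right side in principal minors of $W^{A_0}$. We find that on $Q$ the functions $\phi$ and $\psi$ are $O(1)$, and that they differ by $O(\theta)$ from polynomials of degree at most $k$ in the variables ${\bf 1}(l\in A)$, $l\in\cC$. Interchanging $A$ and $A_0$ shows that $1/\phi(A)=O(1)$ for every tame $A\in Q$.

Put $\vep:=10^{-4}$ and fix a finite $\vep$-net of the disc $\{|w|\le3\}$. For $w$ in the net set
\[
\Psi_w:=|\psi-w\phi|^2-4\vep^2|\phi|^2.
\]
On $Q$ this differs by $O(\theta)$ from a real polynomial $\wt\Psi_w$ of degree at most $2k$. Let $(A,l)$ be critical with $A\in Q$. Write $W:=W^A$ and $A':=A\cup\{l\}\in Q$, and choose $w$ in the net with $|W(o,o)-w|\le\vep$. Then $\Psi_w(A)\le-3\vep^2|\phi(A)|^2$. On the other hand, by the Sherman--Morrison formula,
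\begin{align*}
\phi(A')&=\phi(A)\big(1+g_lW(l,l)\big),\\
\psi(A')-w\phi(A')&=\phi(A)\big[(W(o,o)-w)(1+g_lW(l,l))-g_lW(o,l)W(l,o)\big].
\end{align*}
By \eqref{eq:block} we get $|\phi(A')|\le10|\phi(A)|$ and
\[
|\psi(A')-w\phi(A')|\ge(1/72-10\vep)|\phi(A)|\ge100\vep|\phi(A)|.
\]
Thus $\Psi_w(A')\ge3\vep^2|\phi(A)|^2$. Since $1/\phi(A)=O(1)$, for small $\theta$ we conclude that $\wt\Psi_w(A)<0<\wt\Psi_w(A')$.

Distinct critical pairs give distinct edges $\{A,A'\}$. Apply Proposition \ref{prop:kane}, and sum over $w$ and $Q$. On $\Omega_N$ there are then at most $C'(k)q^{3/4}2^q$ critical pairs, where $C'(k)$ does not depend on $q$.

\vskip5pt\noindent
{\bf Step III (Lower bound):}
Fix $A\subset[q]$ and $l\in[q]\setminus A$, and condition on $M^A$. For $\alpha,\beta\in\cO\cup\{l\}$, the variables $j_\alpha$ and the pairs $(i_\beta,\sigma_\beta)$ form two independent i.i.d.\ families, and $W^A(\alpha,\beta)=\sigma_\beta R^A(j_\alpha,i_\beta)$. Let $\eta(M^A)$ be the conditional probability that one such entry has modulus in $[1/6,3]$. Apply Jensen's inequality once in each family, as in the K\H{o}v\'ari--S\'os--Tur\'an count of complete bipartite subgraphs. It shows that \eqref{eq:block} has conditional probability at least $\eta(M^A)^{(k+1)^2}$.

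Among any $k+1$ vectors in $\C^k$, one is a combination of the others with coefficients of modulus at most one: take the largest coefficient in a nontrivial linear relation. When $\wt R^A$ exists we apply this to the vectors $U^A_\alpha$, which depend only on $j_\alpha$, and to the vectors $V^A_\beta$, which depend only on $(i_\beta,\sigma_\beta)$. The event \eqref{eq:block} and the conditional law are invariant under separate permutations of the two families. Hence the index $l$ has this property for both families on at least a fraction $(k+1)^{-2}$ of that event. By Lemma \ref{lem:move} we have $\E\eta(M^A)=\eta_N+o(1)$. Another use of Jensen's inequality gives
\[
\P\big((A,l)\text{ is critical}\big)\ge(k+1)^{-2}\eta_N^{(k+1)^2}-o(1).
\]
There are $q2^{q-1}$ pairs $(A,l)$. Comparing with Step II, and using $\P(\Omega_N)\to1$, we obtain
\[
\limsup_{N\to\infty}\eta_N^{(k+1)^2}\le2(k+1)^2C'(k)\,q^{-1/4}.
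\]
Letting $q\to\infty$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:stable}
For every fixed $A$ and closed disc $D$, we have $\max_Du^A\le\max_{2D}u_N+\oP$.
\end{corollary}

\begin{proof}
First let $A=\{1\}$, and put $Z(z):=\arctan u^A(z)-\arctan u_N(z)$. For regular $z$, Lemma \ref{lem:nodrop} and the discussion before it give $u^A(z)\ge u_N(z)-N^{-1}\log2$ w.h.p. So the expectation of the negative part of $Z(z)$ tends to zero. The total variation bound of Lemma \ref{lem:move} gives $\E Z(z)\to0$. Hence $\E|Z(z)|\to0$, and therefore $\E\int_{2D}|Z|\to0$.

W.h.p.\ both $L_{M_N}$ and $L_{M^A}$ lie in $\cP_H$. Then $u_N$ and $u^A$ are bounded in $L^2(2D)$ by a constant. Splitting according to whether $|u_N|\vee|u^A|\le L$, we get for any $L\ge1$
\[
\int_{2D}|u^A-u_N|\le(1+L^2)\int_{2D}|Z|+O(1/L).
\]
So $\int_{2D}|u^A-u_N|\to0$ in probability. This extends to any fixed $A$ by telescoping, because each move is applied to an independent matrix whose law is within $o(1)$ of that of $M_N$ in total variation. Finally, let $\rho$ be the radius of $D$. For $w\in D$, the sub-mean value inequality on the disc of radius $\rho$ around $w$ gives
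\[
u^A(w)\le\max_{2D}u_N+\frac1{\pi\rho^2}\int_{2D}|u^A-u_N|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
The case $k=0$ is trivial, so let $k\ge1$. Fix $\kappa\in(0,1)$ and an integer $n$. Let $s:=\lceil\kappa N\rceil$, and let $\lambda$ be as in \eqref{eq:lambda}. Condition on $M_N$, and assume $\|M_N\|_{\HS}^2\le HN$. Let $k'$ be the largest index in $[k]$ with $\gm_{k'}>\lambda^{2k}\gm_{k'-1}$, and $k':=0$ if there is none. Then $\gm_{k'}\ge\lambda^{-2k(k-k')}\gm_k$. By Corollary \ref{cor:many}(i), with probability at least $\kappa^{2k}$ the positions of $k'$ given moves have distinct rows and distinct columns, forming sets $I$ and $J$ with
\[
\|f_{I,J}\|_D\ge\lambda^{-2k'}\gm_{k'}\ge\lambda^{-2k^2}\gm_k.
\]
For $k'=0$ this holds trivially, with $I=J=\emptyset$. Split the first $nk$ moves into $n$ groups. With probability at least $1-(1-\kappa^{2k})^n$, some set $A_*\subset[nk]$ of $k'$ moves has the above property. The determinant is affine in each entry, so
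\[
\sum_{A\subset A_*}(-1)^{|A|}\det(M^A-z)=\pm f_{I,J}(z)\prod_{l\in A_*}x_l.
\]
As $|x_l|\ge t_N^N/2$, some $A\subset[nk]$ satisfies $\|\det(M^A-\cdot\,)\|_D\ge(t_N^N/4)^k\lambda^{-2k^2}\gm_k$. Apply Corollary \ref{cor:stable} to each of the $2^{nk}$ subsets of $[nk]$. For any $\vep>0$ we obtain
\[
\max_{2D}u_N\ge\frac1N\log\gm_k+k\log r-2Ck^2\kappa\log(e/\kappa)-\vep
\]
with probability at least $1-(1-\kappa^{2k})^n-o(1)$. Let $n\to\infty$, and then $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (i). As before we may assume \eqref{eq:var}. Let $z\notin\Gamma_\ba$, let $D$ be a closed disc centered at $z$ of radius at most one, and put $k:=|\wind(\ba,z)|+1$. By \eqref{eq:expand} and the bounds on the rank and norm of $F_N$,
\[
|\det(M_N-z+F_N)|\le(k+1)N^{3k}\max_{0\le m\le k}\gm_m(M_N,D).
\]
Lemma \ref{lem:second} and Proposition \ref{prop:iid} with $r=1$ give $\max_{2D}u_N\ge\cL_{\mu_\ba}(z)-\oP$. Lemmas \ref{lem:toep} and \ref{lem:pot} now yield (ii). Clearly (ii) implies (iii).

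Finally, let $\ba(\zeta)=\zeta^2$ and suppose that (i) fails. Along a subsequence, $N^2\P(|\xi_N-\xi_N'|>t^N)\le C$ for some $t\in(0,1)$ and $C<\infty$. So there are $w_N\in\C$ with $\P(|\xi_N-w_N|>t^N)\le C/N^2$. With probability at least $e^{-C}-o(1)$, all entries of $\Delta_N$ are within $t^N$ of $w_N$. We work on this event.

The vectors $\sum_{l\ge0}z^le_{N-2l}$ and $\sum_{l\ge0}z^le_{N-1-2l}$ span a plane on which $\|(T_N(\ba)-z)v\|\le|z|^{\lfloor N/2\rfloor}\|v\|$, provided $|z|\le1$. This plane contains a unit vector $v$ whose coordinates sum to zero, and for it $\|\Delta_Nv\|\le Nt^N$. Hence $s_1(M_N-z)\le(N+1)t^N$ for $|z|\le t^3$ and $N\ge3$. The product of the other singular values is at most $(\|M_N-z\|_{\HS}^2/(N-1))^{(N-1)/2}$. By Assumption \ref{ass:small},
\[
u_N(z)\le\log t+|z|+\oP\qquad\text{uniformly in }|z|\le t^3.
\]
So, with probability bounded away from zero, $u_N\le\frac12\log t<0$ on a fixed small disc around the origin. But (iii) would imply that $u_N\to\cL_{\mu_\ba}=0$ in $L^1$ of that disc, in probability. Thus (iii) fails.
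\end{proof}

\subsection{Non-identically distributed entries}
Under Assumption \ref{ass:dense} every entry fluctuates, and classical small ball estimates replace Lemma \ref{lem:nodrop}. We use two results on independent uniform signs $\epsilon_l$. Kleitman's theorem (\cite{Kl}; see \cite[\S4]{Bo} for general norms) states that if $v_1,\dots,v_n$ have norm at least one in a normed space, then $\sum_l\epsilon_lv_l$ lies in any given open unit ball with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$. Talagrand's inequality \cite{T96} states that a convex $1$-Lipschitz function of the signs deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$.

\begin{lemma}\label{lem:ball}
Let $X=(X_1,\dots,X_N)$ have independent coordinates with $\gL(X_l,c_0)\le1-c_0$. There are $c,C>0$, depending only on $c_0$, such that the following hold.
\begin{enumerate}
\item[(i)] If $w,v_1,\dots,v_N$ lie in a complex normed space and at least $s$ of the $v_l$ have norm at least $\tau$, then $\P(\|w+\sum_lX_lv_l\|<c_0\tau/2)\le C/\sqrt s$.
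\item[(ii)] If $w\in\C^N$ and $\mathcal H\subset\C^N$ is a subspace of codimension at least $m$, then $\P(\dist(w+X,\mathcal H)\le c\sqrt m)\le Ce^{-cm}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$, and $d_l:=(X_l-X_l')/2$. We may replace $X$ by the vector with coordinates $(X_l+X_l')/2+\epsilon_ld_l$, which has the same law. The set $S:=\{l:|d_l|>c_0/2\}$ contains each index independently, with probability at least $c_0$. Condition on everything except $(\epsilon_l)_{l\in S}$.

(i) By Chernoff's bound, $S$ contains at least $c_0s/2$ of the $s$ given indices, except with probability $e^{-c_0s/8}$. Apply Kleitman's theorem to the corresponding vectors $d_lv_l$.

(ii) Let $\Pi$ be the orthogonal projection onto $\mathcal H^\perp$. By Chernoff's bound, $\sum_{l\in S}\Pi(l,l)\ge c_0m/2$ except with probability $e^{-c_0m/8}$. Let $\Lambda$ be the diagonal contraction with entries $c_0/(2d_l)$ on $S$ and $1$ elsewhere. Let $\Pi'$ be the projection onto $(\Lambda\mathcal H)^\perp=(\Lambda^*)^{-1}\mathcal H^\perp$. For some $w'$ not depending on $(\epsilon_l)_{l\in S}$,
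\[
\dist(w+X,\mathcal H)\ge\dist(\Lambda(w+X),\Lambda\mathcal H)=\Big\|w'+\frac{c_0}2\sum_{l\in S}\epsilon_l\Pi'e_l\Big\|=:\varphi.
\]
The map $(\Lambda^*)^{-1}$ does not decrease the quotient $\|x_S\|^2/\|x\|^2$. By the min-max principle, applied to the form $\|x_S\|^2$ on the ranges of $\Pi$ and $\Pi'$, we get $\sum_{l\in S}\Pi'(l,l)\ge\sum_{l\in S}\Pi(l,l)$. Hence $\E\varphi^2\ge c_0^3m/8$. The function $\varphi$ is convex and $1$-Lipschitz. Talagrand's inequality shows first that its median is at least $(\E\varphi^2)^{1/2}-O(1)$, and then gives the claim.
\end{proof}

The next proof averages over rows as in Rudelson and Vershynin \cite{RV}. Corollary \ref{cor:many} takes the place of their analysis of compressible vectors.

\begin{proposition}\label{prop:dense}
Let Assumption \ref{ass:dense} hold, and let $D$ be a closed disc of radius at most one. W.h.p., for all $0\le k\le\log^2N$,
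\[
\max_Du_N\ge\frac1N\log\gm_k(M_N,D)+\frac kN\log\delta_N-N^{-1/5}.
\]
\end{proposition}

\begin{proof}
Take $s:=\lceil N^{3/4}\rceil$, so that $\log\lambda\lesssim N^{3/4}\log N$. Fix $1\le k\le\log^2N$ and a set $I$ of size $k$. Let $\tau_I$ be the maximum, over sets $J'$ of size $k-1$, of the $s$-th largest of the numbers $\|f_{I,J'\cup\{l\}}\|_D$, $l\notin J'$. Both $\tau_I$ and a maximizing $J'$ are determined by the rows of $M_N$ outside $I$. Condition on these rows.

By \eqref{eq:null}, for $i\in I$ the polynomial $\pm f_{I\setminus\{i\},J'}$ equals a fixed polynomial plus $\delta_N\sum_lE_N(i,l)v_l$, where $v_l=\pm f_{I,J'\cup\{l\}}$ for $l\notin J'$ and $v_l=0$ otherwise. These $k$ polynomials are conditionally independent. So Lemma \ref{lem:ball}(i) gives
\[
\P(\mathcal E_I)\le(C/\sqrt s)^k,\qquad\text{where}\quad\mathcal E_I:=\{\gm_{k-1}<c_0\delta_N\tau_I/2\}.
\]
Suppose that $\|M_N\|_{\HS}^2\le HN$ and $\gm_{k-1}<(c_0\delta_N/2)\lambda^{-2k}\gm_k$. Then Corollary \ref{cor:many}(ii) shows that at least $s^k/k!$ of the events $\mathcal E_I$ occur. By Markov's inequality this has probability at most $(CN/s^{3/2})^k\le(CN^{-1/8})^k$. Summing over $k$, we find that w.h.p.\ $\gm_{k-1}\ge(c_0\delta_N/2)\lambda^{-2k}\gm_k$ for all $1\le k\le\log^2N$. Consequently, for large $N$,
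\[
\gm_0\ge(c_0\delta_N/2)^k\lambda^{-2k^2}\gm_k\ge\delta_N^ke^{-N^{4/5}}\gm_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Fix $z\notin\Gamma_\ba$, and write $d:=\wind(\ba,z)$ and $s_j:=s_j(M_N-z)$. Passing to subsequences, we may assume that either $\delta_N\le N^{-2}$ for all $N$, or $\delta_N>N^{-2}$ for all $N$. Put $k:=|d|$ in the first case and $k:=\lfloor\log^2N\rfloor$ in the second. In both cases $k\log(N/\delta_N)\ll N$.

By the Cauchy--Binet formula, $\gm_k(M_N,D)\ge N^{-k}\prod_{j>k}s_j$ for any disc $D$ centered at $z$. In view of Proposition \ref{prop:dense} and Lemmas \ref{lem:toep} and \ref{lem:pot}, it suffices to prove that $N^{-1}\sum_{j>k}\log s_j\ge\cL_{\mu_\ba}(z)-\oP$. Let $n$ be the number of $s_j$ below $c_z$. Since $s_N\lesssim\sqrt N$ w.h.p., \eqref{eq:trunc} reduces this to
\begin{equation}\label{eq:inter}
\frac1N\sum_{k<j\le n}|\log s_j|\to0\qquad\text{in probability}.
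\end{equation}
In the first case $\|\Delta_N\|\to0$ in probability. So w.h.p.\ $n\le|d|$, and the sum is empty.

In the second case put $\omega:=\delta_N\sqrt N\to0$. The Hoffman--Wielandt inequality gives $(n-|d|)c_z^2\le\|\Delta_N\|_{\HS}^2$, and the right side has mean $O(\omega^2N)$. So $n\le|d|+\omega N$ w.h.p. For large $N$ it follows that w.h.p.\ either $n\le k$ or $n\le2\omega N$.

We bound the intermediate singular values following Tao and Vu \cite{TV}. For $k<j\le N$ let $m:=\lfloor j/2\rfloor$, and let $M'$ consist of the first $N-m$ rows of $M_N-z$. By Lemma \ref{lem:ball}(ii) and a union bound, w.h.p., for all such $j$, each row of $M'$ is at distance at least $c\delta_N\sqrt m$ from the span of its other rows. The sum of the inverse squares of these distances equals ${\rm tr}\,(M'M'^*)^{-1}$. By interlacing, $M'$ has at least $j-m\ge m$ singular values that are at most $s_j$. Thus $ms_j^{-2}\le N/(c^2\delta_N^2m)$, and so $s_j\ge c'\omega j/N$ for a constant $c'>0$. W.h.p.\ the left side of \eqref{eq:inter} is therefore at most $\int_0^{2\omega}|\log(c'\omega x)|\,dx$, which tends to zero.
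\end{proof}

\subsection{Exponentially vanishing perturbations}
We combine Propositions \ref{prop:iid} and \ref{prop:dense} with the diagonal conjugation of Schmidt and Spitzer \cite{SS}. Write $\bb^\varrho(\zeta):=\bb(\varrho\zeta)$. Conjugation by ${\rm diag}(\varrho,\varrho^2,\dots,\varrho^N)$ turns $T_N(\bb)$ into $T_N(\bb^\varrho)$. It multiplies the norm of any matrix by at most $(\varrho\vee\varrho^{-1})^N$.

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Fix $z$, and fix $\varrho\in(r,1/r)$ with $z\notin\ba(\varrho\bS)$. This excludes only a discrete set of radii. The matrix $M_N$ is similar to $T_N(\ba^\varrho)$ plus a matrix whose norm tends to zero in probability. So Lemma \ref{lem:toep} gives $u_N(z)\le\Phi_z(\varrho)+\oP$. Since $\Phi_z$ is continuous, $u_N(z)\le\cU_r(z)+\oP$.

Now let $d=d(\varrho):=\wind(\ba^\varrho,z)$ and $\bb(\zeta):=\zeta^{-d}(\ba(\zeta)-z)$. Some submatrix of $M_N-z$ of order $N-|d|$ equals $T_{N-|d|}(\bb)$ plus a submatrix of $\Delta_N$. It is similar to $T_{N-|d|}(\bb^\varrho)$ plus a matrix whose norm tends to zero in probability. Apply Lemma \ref{lem:toep} to the symbol $\bb^\varrho$ at the point $0$, where its winding number is zero. W.h.p.\ all singular values of the conjugated matrix exceed the truncation level in \eqref{eq:trunc}. Hence $N^{-1}\log|\det|$ of this submatrix tends to $\Phi_z(\varrho)-d\log\varrho$ in probability. By Proposition \ref{prop:iid} or \ref{prop:dense}, for every closed disc $D$ centered at $z$,
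\begin{equation}\label{eq:tangent}
\max_Du_N\ge\Phi_z(\varrho)-d\log\varrho+|d|\log r-\oP.
\end{equation}

By Jensen's formula, $\Phi_z$ is a convex piecewise affine function of $\log\varrho$ with integer slope $d(\varrho)$. At each radius the slope jumps by the number of zeros of $\ba-z$ on that circle. Suppose first that the slope takes the value zero. At such a radius the deterministic term in \eqref{eq:tangent} equals $\cU_r(z)$. Suppose next that the slope is always positive. Then it is constant for $\varrho$ near $r$, and for such $\varrho$ that term equals $\Phi_z(r+)=\cU_r(z)$. If the slope is always negative, the same holds for $\varrho$ near $1/r$.

It remains to check that for a.e.\ $z$ the slope does not jump from a negative to a positive value. Let $g:=\gcd\{n\ne0:a_n\ne0\}$. Since $\ba$ is a function of $\zeta^g$, all slopes are multiples of $g$. Discard the countably many critical values of $\ba$, so that all zeros of $\ba-z$ are simple. Consider the countably many pairs $\zeta_1,\zeta_2$ of holomorphic branches of $\ba^{-1}$ on discs with rational center and radius. The harmonic function $\log|\zeta_1/\zeta_2|$ vanishes either on a null set or identically. In the latter case $\zeta_1=\omega\zeta_2$ with $|\omega|=1$. Then $\ba(\omega\zeta)=\ba(\zeta)$ throughout the annulus, so $\omega^g=1$. Hence, for a.e.\ $z$, each circle carries either no zeros of $\ba-z$ or exactly $g$ of them, and the slope cannot skip zero. Lemma \ref{lem:pot} completes the proof.
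\end{proof}

\end{document}
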